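# The optimal speed of inertial and viscosity algorithms for countable families of forward-backward operators with comparable objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study convex minimization when step $n$ may use only the $n$th member of a countable family of forward-backward operators. The objectives have the same minimizers, and their optimality gaps bound one another up to prescribed factors. From these factors and the step sizes we define a number $S_N$, and we give an inertial algorithm whose error after $N$ evaluations is at most $R^2/S_N$, where $R$ is the initial distance to the solution set. In infinite dimension this is exactly the best worst-case bound for proximity operators, even among randomized methods. It is within a factor $2$ of the best for forward-backward steps of size at most $1/L$.

Suppose also that the factors are bounded and the steps stay in a compact subset of $(0,2/L)$. Then the order $N^{-2}$ is attainable exactly when a fixed proportion of the first $N$ objectives forms a subsequence of bounded variation. For objectives drawn in arbitrary order from a bounded set with packing numbers of order $\delta^{-k}$, the optimal worst-case order is $N^{-1-1/(k+1)}$. Under the same assumptions, a viscosity version converges strongly for every contraction, with error $o(1/S_N)$.

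*Mathematics Subject Classification.* 47J25, 65K05, 90C25, 90C60.

*Key words and phrases.* countable families, forward-backward algorithms, acceleration, oracle complexity, metric entropy, viscosity approximation.

## 1. INTRODUCTION

Image restoration and many other inverse problems lead to the minimization of $f+h$ over a real Hilbert space $\mathcal H$. Here $f$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, lower semicontinuous and convex. The minimizers are the fixed points of

$$T=\operatorname{prox}_{ch}(I-c\nabla f),\qquad 0<c<2/L. \tag{1.1}$$

Iterating $T$ gives an objective error of order $1/N$. The inertial technique of Nesterov [18], in the form due to Beck and Teboulle [5], improves this to $1/N^2$. The viscosity method of Moudafi [17] mixes in a contraction $g$ to obtain strong convergence. For constant $g$, Shehu [21] recently obtained both properties with one iteration.

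Many fixed point algorithms are formulated for a countable family $\{T_n\}$, of which only $T_n$ is used at step $n$. Jailoka, Suantai and Hanjing [12] proposed

$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)T_nw_n+\gamma_ng(w_n),\\ x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n.\end{cases} \tag{1.2}$$

With a cap on the inertial term, they proved strong convergence for nonexpansive families satisfying condition (Z) of [1]. They applied the result to forward-backward operators and reported experiments in which it outperforms the method of [5]. They did not prove a rate.

This leaves a basic question open: *which countable families admit a fast algorithm, and how fast can it be?* Condition (Z) is qualitative, so we use the following quantitative setting.

**Problem 1.1.** Let $d:\{0,1,2,\dots\}^2\to[0,\infty)$ satisfy $d(i,i)=0$ and $d(i,l)\le d(i,j)+d(j,l)$. Symmetry is not required. For $n\ge0$, let $F_n=f_n+h_n$ be a sum as above, with a common constant $L\ge0$. Assume that each $F_n$ attains its minimum, normalized to be $0$, and that

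$$F_i\le e^{d(i,j)}F_j\quad\text{on }\mathcal H\qquad(i,j\ge0). \tag{1.3}$$

All $F_n$ then have the same set $\Omega$ of minimizers. Given $c_n>0$ with $c_nL<2$, make $F_0$ small while using at step $n\ge1$ the operator

$$T_n=\operatorname{prox}_{c_nh_n}(I-c_n\nabla f_n).$$

The case $L=0$ is that of the proximity operators $T_n=\operatorname{prox}_{c_nF_n}$. Put $\lambda_n=c_n(1-c_nL/2)$, and define the *speed*

$$S_N=\min\left\{\sum_{n=1}^N\frac{\lambda_nu_n^2}{u_n-v_n}\ :\ e^{-d(0,n)}\le v_n<u_n,\quad u_n\le e^{d(n,j)}v_j\ \ (1\le j<n\le N)\right\}. \tag{1.4}$$

Some of our results use the additional hypothesis

**(B)** $d(0,n)\le D$ and $0<\underline c\le c_n\le\overline c$ for all $n$, where $\overline cL<2$.

We prove the following. The lower bounds require $\dim\mathcal H=\infty$ and refer to the worst family with the given $d$.

1. **The exact complexity.** An inertial algorithm with one evaluation per step has error at most $R^2/S_N$, where $R$ bounds the initial distance to $\Omega$. For $L=0$, no deterministic or randomized method has a better guarantee. For $c_nL\le1$, none gains more than a factor $2$.

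2. **When Nesterov's order survives.** Under (B), the order $N^{-2}$ is attainable if and only if, for every $N$, a fixed proportion of $\{1,\dots,N\}$ lies on a subsequence of $d$-variation at most $1$.

3. **A dimension law.** Under (B), suppose that $d$ comes from a sequence in a bounded metric space. The order $1/N$ can be beaten uniformly over all such sequences if and only if the space is totally bounded. If its packing numbers have order $\delta^{-k}$, the optimal order is $N^{-1-1/(k+1)}$. Consecutive operators need not be close.

4. **Strong convergence.** Under (B), a viscosity algorithm converges strongly to $x^*=P_\Omega g(x^*)$ for every contraction $g$, with error $o(1/S_N)$.

For $d=0$ and $L=0$, the optimal method goes back to Güler [11] and to Barré, Taylor and Bach [3]. Its exact optimality was shown by Jang, Das Gupta and Ryu [13]. We build the hard instance from a dual solution, following Drori [8] and Drori and Taylor [9]. We treat randomization by near-orthogonality, as Woodworth and Srebro do [23]. Keeping several auxiliary points coupled through one common sequence is familiar from incremental methods [15].

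For varying objectives with a common minimizer, Rogozin et al. [20] showed that acceleration survives sufficiently rare changes. Kovalev et al. [14] showed that it fails for arbitrarily varying networks, and slowly varying networks are studied in [16, 10]. Related obstructions for inexact oracles appear in [7, 22]. Summable variation of the operators is a classical hypothesis in convergence theorems for countable families [2]. To our knowledge, neither the complexity for a general $d$ nor the dimension law has been obtained before.

Section 2 collects definitions and lemmas. Section 3 contains the algorithms, the lower bound and the strong convergence theorem. In Section 4 we estimate $S_N$ and give an application to image recovery.

## 2. PRELIMINARIES

We write $P_\Omega$ for the metric projection onto $\Omega$ and put $G_n(w)=(w-T_nw)/c_n$. Each $T_n$ is nonexpansive, and $\operatorname{Fix}(T_n)=\Omega$ [4]. The notation $a_N\asymp b_N$ means that $a_N/b_N$ lies between two positive constants independent of $N$.

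**Example 2.1.** Inequality (1.3) holds in the following cases.

(i) All $F_n$ coincide and $d=0$. This is the forward-backward family of [12].

(ii) The nonnegative convex functions $r_1,\dots,r_m$ have a common zero, and $F_n=\sum_l\omega_{nl}r_l$ or $F_n=\max_l\omega_{nl}r_l$ with positive weights. Take $d(i,j)=\max_l\log^+(\omega_{il}/\omega_{jl})$. This includes simultaneous projections with varying weights.

(iii) We have $h_n=0$ and $\|\nabla f_i\|\le e^{d(i,j)}\|\nabla f_j\|$ everywhere. For constant steps this simply compares the residuals $\|x-T_nx\|$. Following an idea in [6], let $x'(t)=-\nabla f_j(x(t))$. The trajectory is bounded and $\nabla f_j(x(t))\to0$. Hence $\nabla f_i(x(t))\to0$, and $f_i(x(t))\to0$ by convexity. Therefore

$$f_i(x(0))=\int_0^\infty\langle\nabla f_i,\nabla f_j\rangle\,dt\le e^{d(i,j)}\int_0^\infty\|\nabla f_j\|^2dt=e^{d(i,j)}f_j(x(0)).$$

**Lemma 2.1** (cf. [5]). *For all $w,y\in\mathcal H$,*

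$$F_n(T_nw)+\lambda_n\|G_n(w)\|^2\le F_n(y)+\langle G_n(w),w-y\rangle. \tag{2.1}$$

*Proof.* Let $x=T_nw$ and $G=G_n(w)$. The descent lemma and convexity give

$$f_n(x)\le f_n(y)+\langle\nabla f_n(w),x-y\rangle+\tfrac L2c_n^2\|G\|^2.$$

Add the subgradient inequality for $G-\nabla f_n(w)\in\partial h_n(x)$, and substitute $x=w-c_nG$. □

**Remark 2.1.** A family satisfies *condition (Z)* if every weak cluster point of a bounded sequence with $\|w_n-T_nw_n\|\to0$ is a common fixed point. This holds under (B). Indeed, (2.1) with $y\in\Omega$ gives $F_0(T_nw_n)\le e^DF_n(T_nw_n)\to0$, and $F_0$ is weakly lower semicontinuous.

**Lemma 2.2** ([24]). *Let $\alpha_s\ge0$ satisfy $\alpha_s\le(1-t_s)\alpha_{s-1}+t_s\varepsilon_s$, where $t_s\in(0,1)$, $\sum t_s=\infty$ and $\limsup\varepsilon_s\le0$. Then $\alpha_s\to0$.*

Our lower bound applies to a wide class of methods.

**Definition 2.1.** A *method* knows $d$, $L$, $\{c_n\}$, $N$, $R$ and a starting point $z$, and may use a random seed. At step $n\le N$ it names a finite set $W_n\subset\mathcal H$. It is then told $T_nw$, $F_n(w)$ and $F_n(T_nw)$ for all $w$ in the convex hull of $W_n$. Finally it names a finite nonempty set $W_{N+1}$, and its *error* is $\min_{W_{N+1}}F_0$. Each $W_n$ is determined by the seed and the earlier answers, and for each family it is measurable in the seed.

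We denote by $E_N$ the infimum over methods of the worst expected error over all families in Problem 1.1 with $\operatorname{dist}(z,\Omega)\le R$.

**Definition 2.2.** A *block* $J$ is a finite nonempty set of consecutive positive integers. A *profile* on $J$ is a system $(u_n,v_n)_{n\in J}$ satisfying the constraints of (1.4) for indices in $J$. Its *cost* is $\sum_{n\in J}\lambda_nu_n^2/(u_n-v_n)$, and $S(J)$ is the infimum of the costs.

A *scheme* on $J$ consists of nonnegative numbers $a_n$, $b_n$ and $m_{nj}$, for $j<n$ in $J$. With $A_n=a_n+\sum_{j<n}m_{nj}$, they must satisfy

$$a_n^2\le2\lambda_nA_n,\qquad e^{d(0,j)}b_j+\sum_{n>j}e^{d(n,j)}m_{nj}\le A_j. \tag{2.2}$$

The *value* of the scheme is $2\sum_jb_j$.

**Lemma 2.3.** *The number $S(J)$ is the cost of some profile, and it is the largest value of a scheme on $J$.*

*Proof.* The schemes form a closed convex set. It is bounded by induction on $n$, because $\sum_{j<n}m_{nj}\le\sum_{j<n}A_j$. So a largest value exists.

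All constraints (2.2) are strict when $a_n=\lambda_n$ and $b=m=0$. By Lagrange duality under Slater's condition [19, Theorem 28.2], the maximum of $\sum b_j$ equals the minimum of the dual function, and this minimum is attained.

Assign multipliers $s_n/2\ge0$ and $v_j\ge0$ to the two groups of constraints, and put $u_n=v_n+\lambda_ns_n$. The Lagrangian is

$$\sum_jb_j\big(1-e^{d(0,j)}v_j\big)+\sum_{j<n}m_{nj}\big(u_n-e^{d(n,j)}v_j\big)+\sum_n\big(a_nu_n-\tfrac12s_na_n^2\big).$$

Its supremum over $a,b,m\ge0$ is finite exactly when $(u,v)$ is a profile. In that case it equals $\sum_nu_n^2/(2s_n)$, which is half the cost. □

**Lemma 2.4.** *Suppose $d(0,n)\le D$ for all $n$. Then $S_N$ is nondecreasing, $S_N\ge4e^{-D}\sum_{n\le N}\lambda_n$, and*

$$S_N\le2e^DS_M+2S(\{M+1,\dots,N\})\qquad(1\le M<N). \tag{2.3}$$

*Proof.* A restriction of a profile is a profile, and $u^2/(u-v)\ge4v$. This gives the first two claims.

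Let $\psi(t)=2t/(1+t)$. This function is increasing, $\psi(1)=1$, $\psi<2$, and $\psi(Kt)\le K\psi(t)$ for $K\ge1$. Hence $\psi$ maps profiles to profiles. It at most doubles their cost, since

$$\frac{\psi(u)^2}{\psi(u)-\psi(v)}=\frac{1+v}{1+u}\cdot\frac{2u^2}{u-v}.$$

Apply $\psi$ to an optimal profile on $\{M+1,\dots,N\}$. Multiply an optimal profile on $\{1,\dots,M\}$ by $2e^D$, so that all its entries are at least $2$. Together they form a profile on $\{1,\dots,N\}$, which proves (2.3). □

## 3. METHODS AND CONVERGENCE RESULTS

Throughout this section:

- $\{F_n\}$, $\{T_n\}$ and $\Omega$ are as in Problem 1.1;
- $z$ is a starting point with $\operatorname{dist}(z,\Omega)\le R$, where $R>0$.

In (1.2), momentum comes from the latest iterate. Our first algorithm may take it from any earlier iterates, with a discount that depends on how much the objective has changed.

---

**Algorithm 1: Inertial Forward-Backward Algorithm for a Family**

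**Initialization:** Choose a block $J$ and a scheme on $J$ of positive value. Set $z_{\min J}=z$.

**Iterative steps:** For $n\in J$, in increasing order:

**Step 1.** Compute
$$w_n=\frac1{A_n}\Big(a_nz_n+\sum_{j<n}m_{nj}x_j\Big),$$
with $w_n=z_n$ if $A_n=0$.

**Step 2.** Compute
$$x_n=T_nw_n,\qquad z_{n+1}=z_n-\frac{a_n}{c_n}(w_n-x_n).$$

**Output:** $\bar x=\sum_jb_jx_j\big/\sum_jb_j$.

---

**Theorem 3.1.** *Suppose the scheme has value $\beta>0$, and let $q\in\Omega$. Then*

$$F_0(\bar x)\le\frac{\|z-q\|^2}{\beta},$$

*and all the points $z_n,w_n,x_n,\bar x$ lie within distance $\|z-q\|$ of $q$. In particular, an optimal scheme on $\{1,\dots,N\}$ gives $F_0(\bar x)\le R^2/S_N$.*

*Proof.* Write $G_n=G_n(w_n)$ and $\nu_n=F_n(x_n)$. Apply (2.1) at $y=x_j$ with weight $m_{nj}$, and at $y=q$ with weight $a_n$. By (1.3) and Step 1,

$$A_n\nu_n+\lambda_nA_n\|G_n\|^2\le\sum_{j<n}m_{nj}e^{d(n,j)}\nu_j+a_n\langle G_n,z_n-q\rangle.$$

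Step 2 gives

$$2a_n\langle G_n,z_n-q\rangle=\|z_n-q\|^2-\|z_{n+1}-q\|^2+a_n^2\|G_n\|^2.$$

Summing over the indices of $J$ up to $n$ and using (2.2), we obtain

$$2\sum_{j\le n}b_je^{d(0,j)}\nu_j+\|z_{n+1}-q\|^2\le\|z-q\|^2. \tag{3.1}$$

Since $F_0(x_j)\le e^{d(0,j)}\nu_j$, the bound on $F_0(\bar x)$ follows by convexity.

Inequality (3.1) also places every $z_n$ in the stated ball. This ball is convex and invariant under each $T_n$. By induction it contains the remaining points. □

We next prove the matching lower bound.

**Theorem 3.2.** *Let $\dim\mathcal H=\infty$ and $\sigma=\min_{n\le N}(1-c_nL/2)$. For every method and every $\varepsilon\in(0,1)$, there is a family in Problem 1.1 such that:*

- *$f_n=0$, each $h_n$ is piecewise affine, and $\operatorname{dist}(z,\Omega)=R$;*
- *the error is at least $(1-\varepsilon)\sigma R^2/S_N$ with probability at least $1-\varepsilon$.*

*Consequently,*

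$$\frac{\sigma R^2}{S_N}\le E_N\le\frac{R^2}{S_N}. \tag{3.2}$$

*For proximity operators, that is, for $L=0$, we have $E_N=R^2/S_N$.*

*Proof.* We may assume $z=0$.

*The parameters.* Let $(u,v)$ attain the minimum in (1.4). Put $\mu=\sigma R^2/S_N$, and choose $\vartheta\in(0,1)$ with $\vartheta^{N+1}\ge1-\varepsilon/2$. For $n\le N$, define

$$U_n=\mu\vartheta^nu_n,\qquad V_n=\mu\vartheta^nv_n,\qquad\tau_n=\sqrt{(U_n-V_n)/c_n},$$

and let $U_{N+1}=\mu\vartheta^{N+1}$. Since $\sigma c_n\le\lambda_n$, we have $\sum_{n\le N}U_n^2/\tau_n^2\le\vartheta R^2$. So we can choose $\tau_{N+1}>0$ with

$$\sum_{l=1}^{N+1}U_l^2/\tau_l^2=R^2. \tag{3.3}$$

For $i\ge0$, set $\rho_{li}=e^{-d(l,i)}$ if $1\le l\le N$, and $\rho_{N+1,i}=e^{-d(0,i)}$. The constraints in (1.4) give

$$\rho_{lj}U_l\le\vartheta V_j\qquad(1\le j<l\le N+1). \tag{3.4}$$

Fix $\eta>0$ such that

$$2\eta\max_l\tau_l\le\min\{(1-\vartheta)\min_jV_j,\ \varepsilon\mu\}.$$

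*The families.* For orthonormal vectors $e_1,\dots,e_{N+1}$, chosen below, let

$$\varphi_l(x)=U_l-\tau_l\langle e_l,x\rangle,\qquad F_i^{(l)}=\max\{0,\rho_{1i}\varphi_1,\dots,\rho_{li}\varphi_l\},$$

with $F_i^{(0)}=0$. The triangle inequality gives $\rho_{li}\le e^{d(i,j)}\rho_{lj}$. Hence each family $\mathcal F^{(l)}=\{F_i^{(l)}\}_{i\ge0}$ satisfies (1.3). Its solution set is $\{\varphi_1\le0,\dots,\varphi_l\le0\}$. For $l=N+1$ this set is at distance $R$ from $0$, by (3.3).

Let $W_j^{(l)}$ be the $j$th set named when the method runs on $\mathcal F^{(l)}$, with the same seed in all runs. We choose the vectors successively from a fixed infinite orthonormal sequence. Once $e_1,\dots,e_{l-1}$ are fixed, so are the random finite sets $W_j^{(l-1)}$. An orthonormal sequence tends weakly to $0$. By dominated convergence, there is therefore an unused member $e_l$ for which the event

$$\mathcal E_l=\Big\{|\langle e_l,w\rangle|\le\eta\ \text{ for all }w\in W_1^{(l-1)}\cup\dots\cup W_l^{(l-1)}\Big\}$$

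has probability at least $1-\varepsilon/(N+1)$.

*The runs agree.* We claim that, on $\bigcap_l\mathcal E_l$,

$$W_j^{(l)}=W_j^{(l-1)}\qquad(1\le j\le l\le N+1). \tag{3.5}$$

For $l=1$ this holds because $W_1$ does not depend on the family. Assume it for all smaller values of $l$. Fix $j<l$ and $w\in\operatorname{conv}W_j^{(l-1)}$. By the induction hypothesis $W_j^{(l-1)}=W_j^{(j-1)}$. Thus $\mathcal E_j$ and $\mathcal E_l$ give $|\langle e_j,w\rangle|\le\eta$ and $|\langle e_l,w\rangle|\le\eta$.

Let $x=\operatorname{prox}_{c_jF_j^{(l-1)}}w$. The formula for the subdifferential of a maximum yields

$$(x-w)/c_j\in\operatorname{conv}\big(\{0\}\cup\{\rho_{ij}\tau_ie_i:1\le i<l\}\big).$$

So both $y=w$ and $y=x$ satisfy $\langle e_j,y\rangle\le\eta+c_j\tau_j$ and $|\langle e_l,y\rangle|\le\eta$. Using $\rho_{jj}=1$, the choice of $\eta$, and (3.4), we get

$$F_j^{(l-1)}(y)\ge\varphi_j(y)\ge V_j-\tau_j\eta\ge\vartheta V_j+\tau_l\eta\ge\rho_{lj}\varphi_l(y).$$

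Thus $F_j^{(l)}$ and $F_j^{(l-1)}$ agree at $w$ and at $x$. Since $F_j^{(l)}\ge F_j^{(l-1)}$ everywhere, also $x=\operatorname{prox}_{c_jF_j^{(l)}}w$. By induction on $j$, the two runs receive the same answers at steps $1,\dots,l-1$. This proves (3.5).

*The error.* On $\bigcap_l\mathcal E_l$, the output set for $\mathcal F^{(N+1)}$ equals $W_{N+1}^{(N)}$. By $\mathcal E_{N+1}$, each of its points $y$ satisfies

$$F_0^{(N+1)}(y)\ge\varphi_{N+1}(y)\ge\mu\vartheta^{N+1}-\tau_{N+1}\eta\ge(1-\varepsilon)\mu.$$

Letting $\varepsilon\to0$ and using Theorem 3.1 gives (3.2). □

Iteration (1.2) evaluates each operator twice. The next result shows that, for proximity operators, this can gain at most a factor $4$ over Algorithm 1.

**Corollary 3.1.** *Let $\dim\mathcal H=\infty$. A method allowed $r$ successive rounds of queries to each of $T_1,\dots,T_N$ has worst expected error at least $\sigma R^2/(r^2S_N)$.*

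*Proof.* Replace each index $n\ge1$ by $r$ consecutive copies with mutual distances $0$ and step size $c_n$. By (1.3), the copies carry the same operator. Divide each interval $[v_n,u_n]$ of an optimal profile into $r$ equal parts, and assign these to the copies from top to bottom. The result is a profile of cost at most $r^2S_N$. Now apply Theorem 3.2. □

Algorithm 1 needs $d$ and $N$ in advance. One can dispense with both if the gaps $F_n$ can be evaluated and a search along a segment is allowed. We use the search principle of [9] with a step of Polyak type.

---

**Algorithm 2: A Version That Does Not Use $d$**

**Initialization:** Set $z_1=y_1=z$.

**Iterative steps:** For $n\ge1$:

**Step 1.** If $n>1$, let $y_n$ minimize $F_n$ over $\{x_1,\dots,x_{n-1}\}$. Find $w_n\in[y_n,z_n]$ such that $G_n=G_n(w_n)$ satisfies
$$\langle G_n,y_n-w_n\rangle\ge0,\qquad\langle G_n,z_n-w_n\rangle\ge0.$$

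**Step 2.** Set $x_n=T_nw_n$ and $v_n=F_n(x_n)$. Stop if $v_n=0$. Otherwise compute
$$u_n=v_n+\lambda_n\|G_n\|^2,\qquad z_{n+1}=z_n-\frac{u_n}{\|G_n\|^2}G_n.$$

---

**Theorem 3.3.** *Algorithm 2 is well defined. For every $N$, either it finds a point of $\Omega$ within $N$ steps, or $\min_{n\le N}F_0(x_n)\le R^2/S_N$.*

*Proof.* The function $\chi(t)=\langle G_n(y_n+t(z_n-y_n)),z_n-y_n\rangle$ is continuous. In Step 1 take $t=0$ if $\chi(0)\ge0$. Otherwise take $t=1$ if $\chi(1)\le0$, and a zero of $\chi$ in the remaining case. If $v_n>0$, then $G_n\ne0$ by (2.1).

Let $q=P_\Omega z$. Inequality (2.1) and Step 1 give

$$u_n\le F_n(y_n)\le e^{d(n,j)}v_j\quad(j<n),\qquad u_n\le\langle G_n,z_n-q\rangle.$$

The last inequality implies

$$\|z_{n+1}-q\|^2\le\|z_n-q\|^2-\frac{\lambda_nu_n^2}{u_n-v_n}.$$

Suppose that the algorithm has not stopped, and put $\varepsilon=\min_{n\le N}F_0(x_n)>0$. Then $\varepsilon\le e^{d(0,n)}v_n$, so $(u/\varepsilon,v/\varepsilon)$ is a profile. Summing over $n\le N$ gives $R^2\ge\varepsilon S_N$. □

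We now add viscosity. Let $g:\mathcal H\to\mathcal H$ be a $\kappa$-contraction, where $0\le\kappa<1$, and let $x^*$ be the unique fixed point of $P_\Omega g$.

---

**Algorithm 3: Fast Viscosity Algorithm for a Family**

**Initialization:** Partition the positive integers into consecutive blocks $J_1,J_2,\dots$. Choose a scheme of value $\beta_s>0$ on each $J_s$, numbers $\gamma_s\in(0,1)$, and a point $p_0\in\mathcal H$.

**Iterative steps:** For $s\ge1$:

**Step 1.** Compute $\zeta_s=\gamma_sg(p_{s-1})+(1-\gamma_s)p_{s-1}$.

**Step 2.** Run Algorithm 1 on $J_s$ from $\zeta_s$, and call its output $p_s$.

---

**Theorem 3.4.** *Assume that*

*(C1) $\gamma_s\to0$ and $\sum_s\gamma_s=\infty$;*

*(C2) $\beta_s\to\infty$.*

*Put $R_0=\max\{\|p_0-x^*\|,\|g(x^*)-x^*\|/(1-\kappa)\}$. Then $\{p_s\}$ and the whole sequence $\{x_n\}$ converge strongly to $x^*$, and*

$$\beta_sF_0(p_s)\le R_0^2,\qquad\beta_sF_0(p_s)\to0.$$

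*Under (B), the blocks and schemes can be chosen so that (C2) holds and the latest output $p_{s(N)}$ available after $N$ evaluations satisfies*

$$F_0(p_{s(N)})\le\frac{16e^DR_0^2}{S_N}\quad\text{for all }N\ge1,\qquad F_0(p_{s(N)})=o(1/S_N). \tag{3.6}$$

*Proof.* Let $t_s=(1-\kappa)\gamma_s$. By Theorem 3.1,

$$\|p_s-x^*\|\le\|\zeta_s-x^*\|\le(1-t_s)\|p_{s-1}-x^*\|+\gamma_s\|g(x^*)-x^*\|.$$

By induction, $\|\zeta_s-x^*\|\le R_0$. Theorem 3.1 also gives

$$\beta_sF_0(p_s)\le\|\zeta_s-x^*\|^2. \tag{3.7}$$

Thus $F_0(p_s)\to0$, and all weak cluster points of $\{p_s\}$ lie in $\Omega$. Since $\zeta_s-p_{s-1}\to0$ and $x^*=P_\Omega g(x^*)$, it follows that

$$\limsup_s\,\langle g(x^*)-x^*,\zeta_s-x^*\rangle\le0.$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with $b=\gamma_s(g(x^*)-x^*)$, yields

$$\|p_s-x^*\|^2\le\|\zeta_s-x^*\|^2\le(1-t_s)\|p_{s-1}-x^*\|^2+2\gamma_s\langle g(x^*)-x^*,\zeta_s-x^*\rangle.$$

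By Lemma 2.2, $p_s\to x^*$, and hence $\zeta_s\to x^*$. For $n\in J_s$ we have $\|x_n-x^*\|\le\|\zeta_s-x^*\|$. Together with (3.7), this proves the first part.

Under (B), Lemma 2.4 shows that $S_N$ is nondecreasing and tends to infinity. Set $N_0=0$, $N_1=1$ and

$$N_{s+1}=\min\{N:S_N\ge4e^DS_{N_s}\}\qquad(s\ge1).$$

Use an optimal scheme on $J_s=\{N_{s-1}+1,\dots,N_s\}$. By (2.3), $\beta_s=S(J_s)\ge S_{N_s}/4$. For $N_s\le N<N_{s+1}$ we therefore have $S_N<4e^DS_{N_s}\le16e^D\beta_s$. Now (3.7) gives (3.6). □

## 4. WHICH FAMILIES CAN BE ACCELERATED, WITH AN APPLICATION IN IMAGE RECOVERY

In this section we assume (B) and put $\underline\lambda=\underline c(1-\overline cL/2)$, so that $\underline\lambda\le\lambda_n\le\overline c$. Statements about $E_N$ assume $\dim\mathcal H=\infty$. In that case $E_N\asymp R^2/S_N$ by (3.2).

The *variation* of a set of indices $C=\{n_1<\dots<n_r\}$ is

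$$\operatorname{var}C=\sum_{i<r}d(n_{i+1},n_i).$$

We call $C$ *steady* if $\operatorname{var}C\le1$. Two facts will be used.

- Passing to a subset does not increase the variation, by the triangle inequality.
- Every $C$ splits into at most $1+\operatorname{var}C$ steady sets. To see this, repeatedly remove the longest steady initial segment.

Let $\ell_N$ be the largest size of a steady subset of $\{1,\dots,N\}$. Let $Q_N$ be the maximum of $\sum|C|^2$ over partitions of $\{1,\dots,N\}$ into steady sets.

**Theorem 4.1.** *Under (B),*

$$\underline\lambda e^{-D-1}Q_N\le S_N\le4e\overline c\,\min\{2N\ell_N,\ Q_N\log_2(4\ell_N)\}. \tag{4.1}$$

*In particular, $E_N=O(N^{-2})$ if and only if $\liminf_N\ell_N/N>0$.*

*Proof. The lower estimate.* Take a partition into steady sets. For each member $C=\{n_1<\dots<n_r\}$, put $\omega_i=\underline\lambda\exp(-\operatorname{var}\{n_1,\dots,n_i\})$ and

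$$a_{n_i}=i\omega_i,\qquad m_{n_in_{i-1}}=\frac{i(i-1)}2\omega_i\quad(i\ge2),\qquad b_{n_r}=e^{-D}\frac{r(r+1)}2\omega_r. \tag{4.2}$$

Set all other coefficients to zero. Then $A_{n_i}=i(i+1)\omega_i/2$. We have $a_{n_i}^2\le2\lambda_{n_i}A_{n_i}$, since $\omega_i\le\underline\lambda$. Moreover,

$$e^{d(n_{i+1},n_i)}m_{n_{i+1}n_i}=A_{n_i}\quad(i<r),\qquad e^{d(0,n_r)}b_{n_r}\le A_{n_r}.$$

So (4.2) is a scheme, and its value is at least $\underline\lambda e^{-D-1}\sum|C|^2$.

*The upper estimate.* Partition $\{1,\dots,N\}$ greedily: let $C_i$ be a largest steady set among the indices not yet used. Put $K=\lceil\log_2\ell_N\rceil$. For $0\le t\le K$, let $I_t$ be the union of those $C_i$ with $2^{t-1}<|C_i|\le2^t$.

By the greedy choice, a steady subset of $I_t$ has at most $2^t$ elements. The two facts above then show that every $C\subset\{1,\dots,N\}$ satisfies

$$|C\cap I_t|\le2^t(1+\operatorname{var}C).$$

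Define

$$Z=\sum_{t=0}^K\sqrt{2^t|I_t|},\qquad\pi_t=\frac{\sqrt{2^t|I_t|}}Z,\qquad\delta_n=2^{-t}\pi_t\quad(n\in I_t).$$

Then $0<\delta_n\le1$ and $\sum_n1/\delta_n=Z^2$. Since $\sum_t\pi_t=1$, every $C$ satisfies $\sum_{n\in C}\delta_n\le1+\operatorname{var}C$. Hence

$$\phi_n=\min\Big\{1+\operatorname{var}C-\sum_{i\in C}\delta_i:\ C\subset\{1,\dots,n\},\ n\in C\Big\}\ge0.$$

Taking $C=\{n\}$ gives $\phi_n+\delta_n\le1$. For $j<n$, appending $n$ to a set that attains $\phi_j$ gives $\phi_n+\delta_n\le\phi_j+d(n,j)$. Thus $v_n=e^{\phi_n}$ and $u_n=e^{\phi_n+\delta_n}$ form a profile, and

$$S_N\le\overline c\sum_n\frac{u_n}{1-e^{-\delta_n}}\le2e\overline c\sum_n\frac1{\delta_n}=2e\overline cZ^2.$$

Two applications of the Cauchy–Schwarz inequality give

$$Z^2\le N\sum_{t=0}^K2^t\le4N\ell_N,\qquad Z^2\le(K+1)\sum_t2^t|I_t|\le2Q_N\log_2(4\ell_N).$$

This proves (4.1). The last assertion follows because $Q_N\ge\ell_N^2$. □

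**Corollary 4.1.** *Assume (B).*

*(i) If $\sum_nd(n+1,n)<\infty$, then $S_N\asymp N^2$. In particular, for the family of [12], with $c_n\to c\in(0,2/L)$, Algorithm 3 with the choices of Theorem 3.4 converges strongly with error $o(N^{-2})$.*

*(ii) If $d(i,j)=\delta\in(0,1]$ for all $i\ne j$, then*
$$E_N\asymp R^2\max\{N^{-2},\delta/N\},$$
*with constants independent of $\delta$.*

*Proof.* In (i), $\{1,\dots,N\}$ splits into a bounded number of steady sets, so $\ell_N\asymp N$. In (ii), $\ell_N=\min\{N,1+\lfloor1/\delta\rfloor\}$, and cutting the indices into runs of length $\ell_N$ gives $Q_N\ge N\ell_N/2$. Apply (4.1) and Theorems 3.2 and 3.4. □

By (ii) and Remark 2.1, condition (Z) alone guarantees no acceleration, even when all objectives agree to within a factor arbitrarily close to $1$. The next theorem shows that what matters is total boundedness.

Let $(X,\varrho)$ be a nonempty metric space of diameter at most $D$. Each sequence $\xi=(\xi_n)_{n\ge0}$ in $X$ defines $d(i,j)=\varrho(\xi_i,\xi_j)$, and hence numbers $S_N(\xi)$ and $E_N(\xi)$. For a positive integer $H$, let $M(H)$ be the supremum of the sizes of subsets of $X$ with mutual distances greater than $1/H$. Put

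$$H_N=\max\big(\{1\}\cup\{H:H\,M(H)\le N\}\big).$$

**Theorem 4.2.** *Under (B), for every $N$,*

$$\tfrac13\underline\lambda e^{-D-1}NH_N\le\inf_\xi S_N(\xi)\le32e\overline c\,NH_N. \tag{4.3}$$

*The lower estimate is achieved by a scheme whose step $n$ requires no knowledge of $\xi_{n+1},\xi_{n+2},\dots$. Consequently:*

*(i) $\sup_\xi E_N(\xi)=o(1/N)$ if and only if $X$ is totally bounded;*

*(ii) if $M(H)\asymp H^k$ for some $k\ge0$, then*

$$\sup_\xi E_N(\xi)\asymp R^2N^{-1-\frac1{k+1}}.$$

*Proof. The lower estimate.* If $H_N=1$, use the partition into singletons. Otherwise put $H=H_N$. A maximal separated set yields a partition of $X$ into at most $M(H)\le N/H$ cells of diameter at most $2/H$.

For each cell, cut the indices of its visits into successive runs of length $\lceil H/2\rceil$, with the last run possibly shorter. Each run is steady. The number of runs is at most $2N/H+M(H)\le3N/H$. By the Cauchy–Schwarz inequality, their squared lengths sum to at least $NH/3$.

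Now use (4.2). Its coefficients at step $n$ depend only on the cells and on $\xi_1,\dots,\xi_n$. The output weights are needed only at the end.

*The upper estimate.* Put $H=H_N+1$. There is a finite set of $m>N/H$ points with mutual distances greater than $1/H$. Let $\xi$ run through them cyclically.

Consider a steady subset of $\{1,\dots,N\}$. Fewer than $H$ of its consecutive pairs correspond to different points. Every other consecutive pair advances the index by at least $m$, so there are also fewer than $H$ of those. Hence $\ell_N\le2H\le4H_N$, and (4.1) completes the proof of (4.3).

Finally, $H_N\to\infty$ if and only if every $M(H)$ is finite, and $M(H)\asymp H^k$ implies $H_N\asymp N^{1/(k+1)}$. Assertions (i) and (ii) now follow from (3.2). □

**Example 4.1 (a stream of differently blurred frames).** Let $\mathcal H=L^2(\mathbb T^2)$, and let an image $x^\natural$ belong to a known closed convex set $K$ with indicator function $i_K$. Let $X$ be the set of symmetric $2\times2$ matrices with $I\preceq\xi\preceq2I$. For $\xi\in X$, let $B_\xi$ be the anisotropic blur with Fourier multiplier $(1+\langle\xi\omega,\omega\rangle)^{-1}$.

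At step $n$ we receive $\xi_n$ and the noise-free frame $B_{\xi_n}x^\natural$. The frame is used once, through the objective

$$F_n(x)=\tfrac12\|B_{\xi_n}x-B_{\xi_n}x^\natural\|^2+i_K(x).$$

Since $\xi\succeq I$, we have

$$1+\langle\xi'\omega,\omega\rangle\le e^{\|\xi-\xi'\|}\big(1+\langle\xi\omega,\omega\rangle\big).$$

By Parseval's identity, (1.3) holds with $d(i,j)=2\|\xi_i-\xi_j\|$. We may take $L=c_n=1$. The space $X$ has $M(H)\asymp H^3$, and $\Omega=\{x^\natural\}$.

Run Algorithm 3 under (C1), with blocks of length $2^s$ and the schemes of Theorem 4.2. In whatever order the blurs arrive, $x_n\to x^\natural$ strongly and $F_0(p_{s(N)})=o(N^{-5/4})$.

## 5. CONCLUSION

For countable families of forward-backward operators with comparable objectives, the number $S_N$ governs the best worst-case error in infinite dimension. It does so exactly for proximity operators, and within a factor $2$ for steps at most $1/L$. Under (B), Nesterov's order corresponds to long subsequences of bounded variation, and the intermediate orders in the dimension law are determined by metric entropy. Strong convergence to the viscosity solution costs nothing in the order of the rate.

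The lower bounds concern the worst family with a prescribed $d$, and that family may depend on the method and on $N$. Families with further structure may admit faster algorithms. We make no claim about rates for general nonexpansive families.
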